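# Noisy Localisation without Moving Left

Claude

*Autonomous unpublished manuscript*

### Tail Criteria and Optimal Rates for One-Sided Population Protocols with Bounded Private Memory

**Abstract.** We study one-dimensional localisation in a fixed population of $n$ anonymous agents whose labels may only increase. Agents meet in uniformly random pairs, and errors are independent and identically distributed. The initiator sees only a noisy relative-position discrepancy, its own interaction counter, and a private memory with $m$ states. First, for memoryless rules whose step is nondecreasing in the discrepancy, we characterise the error laws that permit self-stabilisation. Gaussian errors do and Laplace errors do not. Second, we prove lower bounds that hold from almost every initial label vector. On stabilising runs, the distance to the limit at time $t$ is infinitely often at least of order $(\log t)^{-(m-1/2)}$ for Gaussian errors, with explicit bound $(n-1-o(1))\sigma/\sqrt{2\log t}$ when $m=1$. For log-Lipschitz error densities and $m\ge2$, the order is $(\log t)^{-(m-1)}$. Third, we give protocols that attain these orders with probability 1, and show that the constant $n-1$ cannot be increased. In particular, one randomised protocol with one bit of memory self-stabilises under every symmetric error law, including the noiseless one.

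## 1 Introduction

Population protocols describe anonymous agents that compute through pairwise meetings [1]. In the spatial variant [2], the agents occupy fixed positions and can measure their relative displacement when they meet. Each agent holds a label that serves as its coordinate. *Localisation* asks that the labels agree with the positions up to a common translation.

On the line, exact measurements allow a very simple solution. Under *Right-Align*, an agent adopts the coordinate suggested by its partner whenever that suggestion exceeds its current label [2]. Labels therefore never decrease. The same restriction arises when a clock may be advanced but never set back [4]. This paper asks whether labels that never decrease can stabilise when every measurement is noisy, and at what speed.

### 1.1 One-sided alignment under noise

Gąsieniec, Kuszner, Spirakis and Stachowiak [3] show that Gaussian errors drive the labels of Right-Align to infinity. They also consider multiplying its increments by a gain $(k+1)^{-p}$, where $k$ is a local counter. For $1/2<p\le1$ the noisy process still fails to stabilise, and for $p>1$ even the noiseless process can fail. Their remedy, *Signed-Update*, moves labels in both directions and achieves root mean square error of order $t^{-1/2}$ when $p=1$. It belongs to the stochastic-approximation approach to noisy consensus [5].

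Upward drift is also known in max-consensus for sensor networks. There it has been treated by replacing the maximum with a soft maximum computed by averaging [6], or by estimating the drift and subtracting it [7].

These negative results concern particular update rules. To our knowledge, neither feasibility nor optimal rates have been determined for the class of one-sided rules as a whole.

### 1.2 Inference with bounded memory

A one-sided agent cannot undo a mistake, so it should move only on strong evidence. The strength of the available evidence depends on the tail of the errors and on the agent's memory.

A similar dependence is classical in testing two fixed hypotheses. Cover [8] showed that a time-varying two-state memory suffices when likelihood ratios are unbounded, and used long runs of observations to treat bounded ratios. See also [9]. In our setting the alternatives approach one another, and each decision changes the quantity that the other agents are trying to estimate.

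The gain of one logarithm per memory state comes from the *coin problem*. Brody and Verbin [10] and Steinberger [11] showed that the smallest bias detectable by a read-once branching program of fixed width $w$ and length $N$ has order $(\log N)^{-(w-2)}$. See also [12]. Our Lemma 4.3 is a relative-error estimate whose proof adapts their collision and random-restriction method. Our multi-state tests use the AND–OR amplification familiar from [10, 13].

To pass from a fixed input law to labels that move in response to the observations, we use a weighted volume estimate. It is related in spirit to data-rate arguments in control [14] and to fluctuation relations in statistical physics [15]. All of these ingredients are proved below in the form needed.

### 1.3 Contributions

Throughout, $n$ is fixed, memory is private, and a rule sees the labels only through the measured discrepancy.

1. **Stabilisation without memory (Section 3).** Consider memoryless one-sided rules whose step is nondecreasing in the discrepancy. A self-stabilising rule exists if and only if, for every $d>0$, the shifted tail $\mathbb P(\eta>x-d)$ of the error $\eta$ is not bounded by a multiple of $\mathbb P(\eta>x)$ (Theorem 3.2). For log-concave errors we obtain a dichotomy for all memoryless one-sided rules (Corollary 3.4).

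2. **Lower bounds (Section 4).** From almost every initial label vector, the remaining movement of a stabilising $m$-state protocol is infinitely often at least of order $(\log t)^{-(m-1/2)}$ under Gaussian errors. For log-Lipschitz densities and $m\ge2$, the order is $(\log t)^{-(m-1)}$ (Theorem 4.1). These bounds also cover protocols that move in both directions.

3. **Matching protocols (Section 5).** One-sided protocols that do not depend on $n$ attain both orders with probability 1 (Theorem 5.1). The second order is attainable for every error law, and a single protocol serves all symmetric laws. Thus one bit of memory gives both noise tolerance and noiseless correctness, the combination that power-law cooling of Right-Align fails to provide in [3]. For memoryless rules and Gaussian errors, the constant in the lower bound is best possible (Theorem 5.2).

### 1.4 Organisation

Section 2 defines the model. Sections 3–5 state the results and the main lemmas, and Section 6 lists open directions. The appendices contain the proofs not given in the main text.

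## 2 Model and probabilistic preliminaries

There are $n\ge2$ agents. Agent $i$ has a fixed position $p_i\in\mathbb R$ and a label $x_i$. As in [3], we work with the translation errors $y_i=x_i-p_i$, which we also call labels.

At interaction $t=0,1,\dots$, an ordered pair $(I_t,R_t)$ of distinct agents is drawn uniformly and independently. The initiator $I_t$ observes
$$
\delta_t=y_{R_t}(t)-y_{I_t}(t)+\eta_t .
$$
The errors $\eta_t$ are independent of each other and of the schedule, and have a common law $\nu$. No centring or moment condition is assumed unless stated. We call $y_r-y_i$ the *offset* of $r$ from $i$.

### 2.1 Protocols

In an *$m$-state protocol*, each agent has a counter $k\in\{0,1,\dots\}$ and a private memory state $s\in\{0,\dots,m-1\}$. Only the initiator updates:
$$
y\leftarrow y+f_k(s,\delta_t,\omega_t),\qquad s\leftarrow g_k(s,\delta_t,\omega_t),\qquad k\leftarrow k+1 .
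$$
The maps $f_k,g_k$ are measurable. The random seeds $\omega_t$ are identically distributed and independent of each other and of everything else. An agent cannot read its own label, so it cannot use the label's digits as storage.

The protocol is *one-sided* if every $f_k\ge0$, and *memoryless* if $m=1$. A memoryless protocol is *monotone* if every $f_k$ is nondecreasing in $\delta$. Plain and cooled Right-Align have all three properties.

### 2.2 Stabilisation and remaining movement

Let
$$
\mathcal C=\{\text{there is a finite }C_\infty\text{ with }y_i(t)\to C_\infty\text{ for all }i\}.
$$
A protocol is *self-stabilising* if $\mathbb P(\mathcal C)=1$ for all initial labels, counters and memory states. "Almost every initial label vector" refers to Lebesgue measure on $\mathbb R^n$.

Write $H(t)=\max_i y_i(t)$, $h(t)=\min_i y_i(t)$ and $D(t)=H(t)-h(t)$. If $\Delta_t$ is the step taken at interaction $t$, the *remaining movement* is
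$$
L(t)=\sum_{u\ge t}|\Delta_u| .
$$
On $\mathcal C$ we have $D(t)\le L(t)$. For a one-sided protocol, $L(t)=\sum_i|C_\infty-y_i(t)|$ on $\mathcal C$, so $L(t)$ is the distance to the limit.

### 2.3 Stochastic tools

The triples (responder, error, seed) that the agents meet at their successive initiations are independent of each other and of the sequence of initiators.

We use Bernstein's inequality in the following form. If $N$ is binomial, $\mathbb EN\le\bar\mu$ and $0<\varepsilon\le1$, then
$$
\mathbb P(|N-\mathbb EN|\ge\varepsilon\bar\mu)\le2e^{-\varepsilon^2\bar\mu/3}. \tag{1}
$$
The standard Gaussian density $\varphi$ and upper tail $\bar\Phi$ satisfy
$$
x\le\varphi(x)/\bar\Phi(x)\le x+1/x\qquad(x>0). \tag{2}
$$
Gaussian errors have law $N(0,\sigma^2)$ with $\sigma>0$. In proofs we rescale so that $\sigma=1$.

A density is *log-Lipschitz* if it is positive and its logarithm is Lipschitz. Examples are the Laplace, logistic and Student densities.

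## 3 One-sided stabilisation without memory

### 3.1 Right-Align with a dead zone

For Gaussian errors it is enough to subtract a slowly growing threshold.

**Observation 3.1 (A growing dead zone removes the drift).** *Let $\nu=N(0,\sigma^2)$, and define $\tau_k$ by $\bar\Phi(\tau_k/\sigma)=1/((k+3)\log^2(k+3))$. Then the rule $f_k(\delta)=\max\{0,\delta-\tau_k\}$ is self-stabilising.*

*Proof.* The maximum can rise only when the error exceeds the initiator's threshold. By Borel–Cantelli this happens finitely often, so all labels converge.

Fix $d>0$ and an ordered pair $(i,r)$. By (2), lowering $\tau_k$ by $d$ multiplies the tail probability by $e^{\Omega(\sqrt{\log k})}$, which makes its sum over $k$ diverge. Hence $i$ infinitely often meets $r$ with an error above $\tau_k-d$. After each such meeting, $y_i\ge y_r-d$. All the limits are therefore equal. ∎

### 3.2 The tail criterion

Put $G(x)=\nu((x,\infty))$.

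**Theorem 3.2 (Tail criterion).** *Fix $n\ge2$ and any law $\nu$. A self-stabilising monotone memoryless one-sided protocol exists if and only if*
$$
\text{for all }d>0\text{ and }A<\infty\text{ there is }x\text{ with }G(x-d)>A\,G(x). \tag{T}
$$
*Under (T), the protocol can be chosen deterministic and independent of $n$.*

The proof is in Appendix A. Its necessity part uses monotonicity and large initial counters. For many densities, neither is needed and failure is certain.

**Theorem 3.3 (Failure with probability 1).** *Suppose that $\nu$ has a density $\psi$ and that, for some $\theta>0$,*
$$
\psi(u-f)\le e^{\theta f}\psi(u)\qquad(u\in\mathbb R,\ f\ge0). \tag{3}
$$
*Fix a memoryless one-sided protocol and any initial counters. Then $\mathbb P(\mathcal C)=0$ for almost every initial label vector.*

*If $\psi$ is log-Lipschitz, then every memoryless protocol, one-sided or not, satisfies $\mathbb P(\mathcal C\cap\{L(0)<\infty\})=0$ for almost every initial label vector.*

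Some exceptional initial vectors are unavoidable, because the rule that never moves succeeds when the labels already agree. The proof is in Appendix C.

**Corollary 3.4 (Log-concave dichotomy).** *Let $\nu$ have a log-concave density. If $\mathbb Ee^{\theta\eta}<\infty$ for every $\theta>0$, then a self-stabilising memoryless one-sided protocol exists. Otherwise, every memoryless one-sided protocol has $\mathbb P(\mathcal C)=0$ for almost every initial label vector.*

*Proof.* The function $V=-\log\psi$ is convex. If the support is bounded above, or if the slope of $V$ tends to $+\infty$, then all these exponential moments are finite and (T) holds. Otherwise, the support is unbounded above and the slope of $V$ is at most some $\theta>0$. Then $\mathbb Ee^{\theta\eta}=\infty$ and (3) holds. ∎

## 4 Lower bounds on the remaining movement

### 4.1 Rates

**Theorem 4.1 (Movement lower bounds).** *Fix $n\ge2$, an $m$-state protocol that need not be one-sided, and the initial counters and memory states. For almost every initial label vector, the following statements hold with probability 1 on $\mathcal C$.*

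*(a) If $\nu=N(0,\sigma^2)$ and $m=1$, then*
$$
\limsup_{t\to\infty}\sqrt{2\log t}\;L(t)\ge(n-1)\sigma .
$$
*If also $L(0)<\infty$, then for every $\varepsilon>0$ we have $D(t)>e^{-\varepsilon\sqrt{\log t}}$ for infinitely many $t$.*

*(b) If $\nu=N(0,\sigma^2)$ and $m\ge2$, then $\limsup_t(\log t)^{m-1/2}L(t)\ge c$.*

*(c) If $\nu$ has a log-Lipschitz density and $m\ge2$, then $\limsup_t(\log t)^{m-1}L(t)\ge c$.*

*The constant $c>0$ depends only on $n$, $m$ and $\nu$.*

The last assertion of (a) shows that, for a stabilising memoryless one-sided rule, even the relative positions cannot converge at a polynomial rate.

### 4.2 A weighted volume estimate

Put $z=(y_1-y_n,\dots,y_{n-1}-y_n)$. Stabilisation compresses a set of initial vectors $z$ of positive volume into a point. The next lemma bounds the compression obtainable from a given amount of movement.

**Lemma 4.2 (Weighted volume estimate).** *Suppose that $\nu$ has a density $\psi$ with $\psi\le(1+\varepsilon_t)\psi_t$ for all $t$. Here $\varepsilon_t\ge0$ is summable, $\psi_t$ is a probability density, $\log\psi_t$ is $\theta_t$-Lipschitz, and $\theta_t>0$ is nondecreasing. Put $b_t=\lceil16m\log(t+2)\rceil$ and*
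$$
\Lambda_t=\begin{cases}\theta_t,&m=1,\\ \theta_t\bigl(1+2nm^2(2b_t)^{m-1}\bigr),&m\ge2,\end{cases}
\qquad W_t=\sum_{u<t}\Lambda_u|\Delta_u| .
$$
*If $z(0)$ is uniform on a unit cube, then every $m$-state protocol satisfies*
$$
\mathbb E\bigl[e^{-W_t}\mathbf 1_{\{D(t)\le\rho\}}\bigr]\le C\rho^{n-1}\qquad(t\ge0,\ \rho>0), \tag{4}
$$
*where $C=2^{n-1}(2m)^n\prod_t(1+\varepsilon_t)$.*

*For memoryless one-sided protocols, (4) also holds under hypothesis (3) alone, with $\Lambda_t=\theta$ and $\varepsilon_t=0$.*

The dependence on $m$ comes from an estimate for time-varying Markov chains. Matrices are row-stochastic, and matrix inequalities are entrywise.

**Lemma 4.3 (Relative sensitivity of $m$ states).** *Let $K_1(x),\dots,K_T(x)$ be stochastic matrices, differentiable at $x=0$, with $|K_u'(0)|\le\theta K_u(0)$. Suppose that $P=K_1\cdots K_T$ is defined and that each of $K_1,\dots,K_{T-1}$ has $m$ columns. Then, at $x=0$ and for every integer $b\ge1$,*
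$$
|P'|\le\theta(2b)^{m-1}\bigl(P+(m-1)T^2e^{-b/(4m)}\bigr).
$$

Both lemmas are proved in Appendix B, and Theorem 4.1 is deduced in Appendix C.

## 5 One-sided protocols with optimal rates

### 5.1 Convergence and rates

**Theorem 5.1 (Matching protocols).** *In each of the following cases there is a self-stabilising one-sided $m$-state protocol, independent of $n$, such that from every initial configuration*
$$
\limsup_{t\to\infty}(\log t)^{\alpha}L(t)\le C(n,m,\nu)<\infty\qquad\text{with probability 1.}
$$

*(a) $\nu=N(0,\sigma^2)$, $m\ge1$ and $\alpha=m-\frac12$. The protocol is deterministic and depends on $\sigma$.*

*(b) $\nu$ is arbitrary, $m\ge2$ and $\alpha=m-1$. The protocol is randomised and depends on $\nu$ through one real parameter. A single protocol serves all laws symmetric about $0$, including the point mass at $0$. Its guarantee also holds when each ordered pair has its own symmetric error law, with $C$ depending on these laws.*

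The last assertion covers the distance-dependent Gaussian model of [3].

**Theorem 5.2 (The constant $n-1$ is best possible).** *Let $\nu=N(0,\sigma^2)$. Fix $n\ge2$, $A>n-1$, $\varepsilon>0$ and a distribution of the initial labels, with counters starting at zero. There is a self-stabilising deterministic monotone memoryless one-sided protocol, depending on these data, such that*
$$
\sqrt{2\log t}\;L(t)\longrightarrow A\sigma
$$
*with probability at least $1-\varepsilon$. For $n=2$, one protocol achieves this limit with probability 1 from every initial configuration.*

### 5.2 Epoch protocols

A *test* of length $\ell$ reads $\ell$ consecutive pairs $(\delta,\omega)$ and accepts or rejects. We require acceptance to be nondecreasing in each $\delta$.

An *epoch protocol* is specified by a test $T_j$ of length $\ell_j\le2^{j-1}$ and a *budget* $a_j>0$, for each sufficiently large $j$. For $d\in\mathbb R^{n-1}$, let $Q_j(d)$ be the probability that $T_j$ accepts when the offsets of the other agents are frozen at $d$. Responders, errors and seeds are still sampled afresh. Assume $Q_j(0)>0$, and put
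$$
M_j=\lfloor2^{j-1}/\ell_j\rfloor,\qquad \lambda_j=M_jQ_j(0),\qquad \gamma_j=a_j/\lambda_j,\qquad q_j(d)=Q_j(d)/Q_j(0).
$$
While its counter runs through $[\frac54 2^j,\frac74 2^j)$, an agent performs $M_j$ copies of $T_j$ one after another. It adds $\gamma_j$ to its label at the end of each accepted copy, and never moves otherwise. Thus $a_j$ is its expected movement in epoch $j$ when all offsets are zero.

For $\alpha\ge1/2$, put $\rho_j=\max\{j^{-1/2},j^{1/2-\alpha}\}$. We call the tests *$\alpha$-sensitive* if there is $\kappa\in(0,\frac12]$ such that, for all large $j$:

- **(A1)** $\lambda_j\ge j^2$;
- **(A2)** $q_j(j^{-1-\alpha}\mathbf 1)\le2$;
- **(A3)** $q_j(\rho/2,-\kappa\rho,\dots,-\kappa\rho)\ge\kappa(j^\alpha\rho)^3$ for all $0<\rho\le\rho_j$.

Condition (A1) gives concentration. Condition (A2) limits the rise of the largest label, and (A3) makes the smallest label catch up.

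**Lemma 5.3 (Convergence of epoch protocols).** *If the tests are $\alpha$-sensitive and $a_j=\Theta(j^{-1-\alpha})$, then the epoch protocol is self-stabilising. With probability 1, $\limsup_t(\log t)^\alpha L(t)$ is at most a constant that does not depend on the initial configuration.*

**Lemma 5.4 (Sensitive tests).** *In both cases of Theorem 5.1 there are $\alpha$-sensitive tests, independent of $n$, that an agent can evaluate with $m$ memory states.*

Lemma 5.3 is proved in Appendix D. Appendix E proves Lemma 5.4 and Theorem 5.1, and Appendix F proves Theorem 5.2.

## 6 Conclusion and open directions

Labels that never decrease can stabilise under persistent errors. For monotone memoryless rules, the right tail of the error law decides whether self-stabilisation is possible. With one bit of memory and randomisation, it is possible for every law. For Gaussian and log-Lipschitz errors, bounded private memory permits only polylogarithmic rates, and each additional state gains exactly one factor of $\log t$.

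Three questions remain open.

- For $n\ge3$, Theorem 5.2 approaches the constant $n-1$ only with probability arbitrarily close to 1. We do not know the best constant attainable with probability 1.
- We have no exact criterion for non-monotone memoryless rules under general error laws.
- We do not know the optimal exponents when agents can read each other's memory states.

## Appendix A. Proof of the tail criterion

### A.1 Sufficiency in Theorem 3.2

For each $j\ge1$, use (T) to choose $x_j$ with $G(x_j-1/j)>2^jG(x_j)$. Divide the counter values into consecutive stages, where stage $j$ has length
$$
k_j=\lceil j/G(x_j-1/j)\rceil\le 2j/G(x_j-1/j).
$$
In stage $j$, the initiator moves by $1/j$ if $\delta>x_j+1/j$, and otherwise does not move.

A stage-$j$ move raises $H$ only if the initiator was less than $1/j$ below $H$. In that case the responder's offset was less than $1/j$, so the error exceeded $x_j$. The expected total rise of $H$ is therefore at most
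$$
n\sum_j\frac{k_jG(x_j)}{j}\le2n\sum_j2^{-j}<\infty .
$$
Hence all labels converge with probability 1.

Fix an ordered pair $(i,r)$. In a complete stage $j$ of agent $i$, count the initiations with responder $r$ and error above $x_j-1/j$. This count is binomial with mean at least $j/(n-1)$. By (1) and Borel–Cantelli, it is at least $j/(2(n-1))$ for all large $j$.

Suppose that $\lim y_r>\lim y_i$. Then $y_r-y_i\ge2/j$ throughout stage $j$ for all large $j$, so every counted initiation produces a move. Agent $i$ advances by at least $1/(2(n-1))$ in each such stage, contradicting convergence. The argument applies to all initial labels and counters. ∎

### A.2 Necessity in Theorem 3.2

Suppose that (T) fails. Iterating the resulting inequality gives $A\ge1$ such that $G(x-3)\le AG(x)$ for all $x$. Taking left limits gives the same bound for closed half-lines.

Consider a self-stabilising monotone memoryless one-sided protocol, and put
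$$
F_k=\min\{f_k,1\},\qquad e_k(d)=\mathbb E\,F_k(d+\eta,\omega).
$$
For fixed $\omega$, each superlevel set of $F_k$ is empty, a right half-line, or $\mathbb R$. Integrating over levels gives $e_k(2)\le Ae_k(-1)$.

Let $(\eta_{i,k},\omega_{i,k})$ be the error and seed that agent $i$ meets at counter value $k$. Run the protocol from zero counters. Agent 1 has finite total movement and eventually sees only offsets above $-1$. By monotonicity, $\sum_kF_k(\eta_{1,k}-1,\omega_{1,k})<\infty$ with probability 1. The summands are independent and lie in $[0,1]$, so $\sum_ke_k(-1)<\infty$. We may therefore choose $K$ with $n\sum_{k\ge K}e_k(2)<1$.

Now start with every counter equal to $K$ and with $y(0)=(1,0,\dots,0)$. With positive probability,
$$
S=\sum_i\sum_{k\ge K}F_k(\eta_{i,k}+2,\omega_{i,k})<1 .
$$
On this event no summand is truncated. As long as the total movement is below 1, all offsets are at most 2, so each step is at most its corresponding summand. By induction, the total movement never exceeds $S$. Thus $y_2(t)\le S<1\le y_1(t)$ for all $t$, contradicting self-stabilisation. ∎

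## Appendix B. Sensitivity and volume

### B.1 Proof of Lemma 4.3

We use induction on $m$. The case $T=1$ is immediate. If $m=1$, then $K_1,\dots,K_{T-1}$ are constant, so $|P'|\le\theta P$.

Let $m,T\ge2$. Replacing each matrix by its linearisation at 0 keeps it stochastic for small $|x|$, so we may assume that all the matrices are affine in $x$. Matrices written without an argument are evaluated at 0.

**Decomposing one factor.** Let $K$ be one of the $m\times m$ matrices $K_2,\dots,K_{T-1}$, and put $p=1/(4m)$. We claim that
$$
K(x)=(1-\beta)\Pi+\beta pA+\beta(1-p)B(x), \tag{5}
$$
where:

- $\beta\in[0,1]$;
- $\Pi$ and $A$ are constant stochastic 0–1 matrices, and $A$ has a zero column;
- $B(x)$ is stochastic for small $|x|$, and $|B'|\le2\theta B$.

Mark one largest entry in each row of $K$, and let $\Pi$ indicate the marked entries. Let $\xi$ be the largest unmarked entry. If $\xi=0$, the unmarked entries have derivative zero, so $K(x)=\Pi$ and we take $\beta=0$. Otherwise put
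$$
\beta=\min\{1,2m\xi\},\qquad \widetilde K(x)=\Pi+(K(x)-\Pi)/\beta .
$$
If $\beta=1$, then $\widetilde K=K$ and $\xi\ge1/(2m)$. If $\beta<1$, the unmarked entries in each row of $\widetilde K$ sum to less than $1/2$. The marked entry then exceeds $1/2$, and its derivative has absolute value at most $\theta/2$, because rows of $\widetilde K'$ sum to zero.

In both cases $\widetilde K$ is stochastic and $|\widetilde K'|\le\theta\widetilde K$. Moreover, its marked entries and its largest unmarked entry are all at least $1/(2m)$.

If $\Pi$ has a zero column, take $A=\Pi$. Otherwise $\Pi$ is a permutation matrix, and we obtain $A$ by moving the 1 in one row to the position of the largest unmarked entry. In both cases $A$ has a zero column and $pA\le\widetilde K/2$. The matrix $B(x)=(\widetilde K(x)-pA)/(1-p)$ now has the required properties.

**Random restriction.** Independently replace each middle factor by its $\Pi$, $A$ or $B(x)$, with the probabilities in (5). Call the resulting product $\widehat P(x)$. By multilinearity, $P=\mathbb E\widehat P$ and $P'=\mathbb E\widehat P'$.

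Call an outcome *bad* if, after the factors of type $\Pi$ are deleted, some $b$ consecutive factors have type $B$. Given the deleted positions, the remaining middle factors independently have type $A$ with probability $p$. Hence
$$
\mathbb P(\text{bad})\le T(1-p)^b\le Te^{-b/(4m)}.
$$
For every outcome, the product rule gives $|\widehat P'|\le2T\theta\widehat P\le2T\theta$.

Consider an outcome that is not bad. Each factor of type $A$ is a product of constant stochastic matrices of sizes $m\times(m-1)$ and $(m-1)\times m$. Cut $\widehat P$ in the middle of each such factor. This gives at most $T$ blocks, and all but the last have $m-1$ columns.

Each block contains at most $b-1$ factors of type $B$, possibly together with $K_1$ and $K_T$. It therefore satisfies the derivative hypothesis with $2b\theta$ in place of $\theta$. The induction hypothesis yields
$$
|\widehat P'|\le\theta(2b)^{m-1}\bigl(\widehat P+(m-2)T^2e^{-b/(4m)}\bigr).
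$$
The bad outcomes contribute at most $2\theta T^2e^{-b/(4m)}$ to $|P'|$. Averaging proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Condition on the entire schedule and on all seeds. The counters are then deterministic. At time $t$, the step and the new memory state are fixed functions $F_t(s,\delta)$ and $\bar g_t(s,\delta)$ of the initiator's state and observation. Our bound will not depend on the conditioning.

A step $f$ of agent $i$ adds $fv_i$ to $z$. Here $v_i$ is the $i$th unit vector for $i<n$, and $v_n=-\mathbf 1$. The offset at time $t$ is a linear function $d_t(z)$. It satisfies $|d_t(v_i)|\le1$ for all $i$, and $d_t(v_{I_t})=-1$.

**Weights from frozen labels.** Let $K^i_t(z)$ be the $m\times m$ identity matrix if $i\ne I_t$. For $i=I_t$, put
$$
K_t^i(z)_{ss'}=\int\mathbf 1_{\{\bar g_t(s,\delta)=s'\}}\,\psi_t(\delta-d_t(z))\,d\delta .
$$
Since $|\psi_t'|\le\theta_t\psi_t$ almost everywhere, these matrices are continuously differentiable in $z$. Their derivatives in each direction $v_l$ satisfy $|\partial_{v_l}K_t^i|\le\theta_tK_t^i$.

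Let $\zeta_0=1$ and $\zeta_t=(t+2)^{-2}$ for $t\ge1$, so that $\sum_t\zeta_t\le2$. Define row vectors
$$
w_t^i(z)=\sum_{u=0}^t\zeta_u\,\mathbf 1^{\top}K_u^i(z)\cdots K_{t-1}^i(z).
$$
Then $w_0^i=\mathbf 1^\top$ and $w_t^iK_t^i\le w_{t+1}^i$. The entries of $w_t^i$ are at least $(t+2)^{-2}$, and their sum is at most $2m$.

Apply Lemma 4.3 to each product with $b=b_t$. Since $t^2e^{-b_t/(4m)}\le(t+2)^{-2}$, we obtain
$$
|\partial_{v_l}w_t^i|\le\theta_t(2b_t)^{m-1}\Bigl(w_t^i+\frac{2m(m-1)}{(t+2)^2}\Bigr)\le2m^2\theta_t(2b_t)^{m-1}w_t^i .
$$
If $m=1$, then $w_t^i$ does not depend on $z$.

For a vector $\mathbf s$ of memory states, put $w_t(z,\mathbf s)=\prod_iw_t^i(z)_{s_i}$. Let $z'=z+fv_{I_t}$. The preceding estimate and the Lipschitz bound on $\log\psi_t$ give
$$
e^{-\Lambda_t|f|}\,w_t(z,\mathbf s)\,\psi_t(\delta-d_t(z))\le w_t(z',\mathbf s)\,\psi_t(\delta-d_t(z')). \tag{6}
$$
In the memoryless one-sided case, (6) with $\psi_t=\psi$ follows directly from (3), because $d_t(z)=d_t(z')+f$. The rest of the proof applies to this case unchanged.

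**Domination.** Put $Z_t=\prod_{u<t}(1+\varepsilon_u)$. We claim that every measurable $\Xi\ge0$ satisfies
$$
\mathbb E\bigl[e^{-W_t}\,\Xi(z(t),\mathbf s(t))\bigr]\le Z_t\sum_{\mathbf s}\int\Xi(z,\mathbf s)\,w_t(z,\mathbf s)\,dz. \tag{7}
$$
This holds at $t=0$, since the density of $z(0)$ is at most 1.

Assume it holds at time $t$. Write $i=I_t$ and $f=F_t(s_i,\delta)$, and let $\mathbf s^+$ be $\mathbf s$ with $s_i$ replaced by $\bar g_t(s_i,\delta)$. Integrate over the next observation, then use (7) and $\psi\le(1+\varepsilon_t)\psi_t$. The left side of (7) at time $t+1$ is at most
$$
Z_{t+1}\sum_{\mathbf s}\iint e^{-\Lambda_t|f|}\,w_t(z,\mathbf s)\,\psi_t(\delta-d_t(z))\,\Xi(z+fv_i,\mathbf s^+)\,dz\,d\delta .
$$
For fixed $(\mathbf s,\delta)$, the step $f$ does not depend on $z$. We may therefore apply (6) and translate $z$, which gives the bound
$$
Z_{t+1}\sum_{\mathbf s}\iint w_t(z',\mathbf s)\,\psi_t(\delta-d_t(z'))\,\Xi(z',\mathbf s^+)\,d\delta\,dz'.
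$$
In this integral, the coefficient of $\Xi(z',\mathbf s')$ is
$$
\prod_l\bigl(w_t^l(z')K_t^l(z')\bigr)_{s_l'}\le w_{t+1}(z',\mathbf s').
$$
This proves (7).

Finally, $D\le\rho$ implies $z\in[-\rho,\rho]^{n-1}$, and $\sum_{\mathbf s}w_t(z,\mathbf s)\le(2m)^n$. Taking $\Xi$ to be the indicator of this cube and removing the conditioning proves (4). ∎

## Appendix C. Impossibility and rate lower bounds

The events in Theorems 3.3 and 4.1 depend on the initial labels only through $z(0)$. By Fubini's theorem and a countable cover, it suffices to prove both theorems with $z(0)$ uniform on an arbitrary unit cube.

### C.1 Proof of Theorem 3.3

In both parts of the theorem, (4) holds with $\Lambda_t$ equal to a constant $\theta$. On $\mathcal C\cap\{L(0)\le M\}$ we have $W_t\le\theta M$ and $D(t)\to0$. Fatou's lemma gives
$$
e^{-\theta M}\,\mathbb P(\mathcal C\cap\{L(0)\le M\})\le C\rho^{n-1}.
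$$
Let $\rho\to0$ and then $M\to\infty$. For one-sided protocols, $\mathcal C$ already implies $L(0)<\infty$. ∎

### C.2 Proof of Theorem 4.1

**Choice of densities.** In case (c), take $\psi_t=\psi$ and $\varepsilon_t=0$. Then $\Lambda_t=\Theta((\log t)^{m-1})$.

For standard Gaussian errors, put $\theta_t=\sqrt{2\log(t+2)}$ and use Huber's modification [16]:
$$
\widetilde\psi_t(u)=\begin{cases}\varphi(u),&|u|\le\theta_t,\\ \varphi(\theta_t)e^{-\theta_t(|u|-\theta_t)},&|u|>\theta_t.\end{cases}
$$
This function dominates $\varphi$, and its logarithm is $\theta_t$-Lipschitz. Its integral is $1+\varepsilon_t$, where (2) gives
$$
0\le\varepsilon_t=2\Bigl(\frac{\varphi(\theta_t)}{\theta_t}-\bar\Phi(\theta_t)\Bigr)\le\frac{2\varphi(\theta_t)}{\theta_t^3}=O\Bigl(\frac1{t(\log t)^{3/2}}\Bigr).
$$
Thus Lemma 4.2 applies with $\psi_t=\widetilde\psi_t/(1+\varepsilon_t)$. We have $\Lambda_t\sim\sqrt{2\log t}$ in case (a), and $\Lambda_t=\Theta((\log t)^{m-1/2})$ in case (b).

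**Remaining movement.** In all three cases, $\Lambda_t$ is nondecreasing and tends to infinity. It suffices to prove that $\limsup_t\Lambda_tL(t)\ge n-1$ with probability 1 on $\mathcal C$.

Fix a rational $a\in(0,n-1)$ and integers $t_0,M$. Let
$$
E=\mathcal C\cap\{W_{t_0}\le M\}\cap\{\Lambda_tL(t)\le a\text{ for all }t\ge t_0\}.
$$
On $E$ we have $|\Delta_u|=L(u)-L(u+1)$. Summation by parts gives, for $T>t_0$,
$$
W_T\le M+\Lambda_{t_0}L(t_0)+\sum_{t_0<u<T}(\Lambda_u-\Lambda_{u-1})L(u)\le M+a+a\log\frac{\Lambda_T}{\Lambda_{t_0}} .
$$
Also $D(T)\le L(T)\le a/\Lambda_T$ on $E$. By (4),
$$
\mathbb P(E)=O\bigl(\Lambda_T^{\,a-(n-1)}\bigr)\longrightarrow0 .
$$
A countable union over $a,t_0,M$ proves the three movement bounds.

**Disagreement.** If $L(0)<\infty$, Kronecker's lemma gives $W_t=o(\Lambda_t)$. Fix $\varepsilon>0$ and $t_0$, and consider the event that $W_t\le\varepsilon\Lambda_t/2$ and $D(t)\le e^{-\varepsilon\Lambda_t}$ for all $t\ge t_0$. By (4), its probability is at most $Ce^{-\varepsilon\Lambda_T/2}$ for every $T\ge t_0$, and hence is zero. A union over $t_0$ and rational $\varepsilon$ proves the last assertion of (a). ∎

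## Appendix D. Convergence of epoch protocols

This appendix proves Lemma 5.3. Put $t_j=n2^j$, and write $H_j,h_j,D_j$ for the values at time $t_j$.

### D.1 Good epochs

Let $S_j$ be the event that every counter lies in $[\frac78 2^j,\frac54 2^j]$ at time $t_j$. By (1), $\sum_j\mathbb P(S_j^c)<\infty$ for any fixed initial counters. On $S_j\cap S_{j+1}$, the tests performed during $[t_j,t_{j+1})$ are exactly the epoch-$j$ tests of all agents.

For $d\in\mathbb R^{n-1}$, replay the epoch-$j$ tests of agent $i$ with the same responders, errors and seeds, but with offsets frozen at $d$. Let $N_i(d)$ be the number of acceptances. If the true offsets stay between $d^-$ and $d^+$, then monotonicity of the tests places the agent's movement between $\gamma_jN_i(d^-)$ and $\gamma_jN_i(d^+)$.

Condition on an initiator sequence in $S_j\cap S_{j+1}$ and on the history up to $t_j$. For any $d$ determined by this information, $N_i(d)$ is binomial with mean $\lambda_jq_j(d)$. By (1) and (A1), the estimate
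$$
|\gamma_jN_i(d)-a_jq_j(d)|\le a_j\,j^{-1/2}\max\{1,q_j(d)\} \tag{8}
$$
fails with probability at most $2e^{-j/3}$.

We use (8) for two vectors per agent in this appendix, and for three more in Appendix F. Call epoch $j$ *good* if $S_j\cap S_{j+1}$ and all these estimates hold. The probabilities that epochs are not good have a summable bound that does not depend on the budgets. With probability 1, all large epochs are therefore good. For the rest of this appendix, epoch $j$ is large and good.

### D.2 The extreme labels

Suppose that an accepted test of agent $i$ raises the maximum. Just before the move, $y_i$ was less than $\gamma_j$ below the maximum. During the test, $y_i$ was constant and no label decreased. All offsets in that test were therefore below $\gamma_j$, so the test is counted in $N_i(\gamma_j\mathbf 1)$.

We have $\gamma_j\le a_j/j^2\le j^{-1-\alpha}$. Thus (A2) and (8) give
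$$
H_{j+1}-H_j\le\sum_i\gamma_jN_i(\gamma_j\mathbf 1)\le4na_j. \tag{9}
$$
In particular, all labels converge, $D_j$ is bounded, and $H(\infty)-H_j=O(j^{-\alpha})$.

Next put $\rho=\min\{D_j,\rho_j\}$, and suppose that $\kappa(j^\alpha\rho)^3\ge1$. Fix an agent $r$ with $y_r(t_j)=H_j$.

If an agent $i$ has $y_i(t_{j+1})\le h_j+\kappa\rho$, then $i\ne r$. Throughout the epoch, all its offsets are at least $-\kappa\rho$, and the offset of $r$ is at least $\rho/2$. By (A3) and (8), it moves by at least $\kappa a_j(j^\alpha\rho)^3/2$. Consequently,
$$
h_{j+1}-h_j\ge\min\Bigl\{\kappa\rho,\ \frac{\kappa a_j(j^\alpha\rho)^3}{2}\Bigr\}\ge2c\rho\min\Bigl\{1,\frac{(j^\alpha\rho)^2}{j}\Bigr\} \tag{10}
$$
for a constant $c>0$.

### D.3 The disagreement recursion

Put $U_j=j^\alpha D_j$. Choose a constant $K\ge1$ such that $\kappa K^3\ge1$, $cK^2\ge\alpha+1$, and $4na_j\le cKj^{-1-\alpha}$ for all large $j$.

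Suppose that $U_j\ge K$ and $j\ge K^2$. Since $j^\alpha\rho_j\ge\sqrt j$, we have $j^\alpha\rho\ge K$, and hence $4na_j\le c\rho/j$. Equations (9) and (10) give
$$
D_j-D_{j+1}\ge c\rho\min\{1,(j^\alpha\rho)^2/j\}.
$$
If $\rho=D_j$, the right side is at least $cK^2D_j/j$. If $\rho=\rho_j$, it is at least $cj^{-1/2}$. Since $D_j$ is bounded, in either case it is at least $(\alpha+1)D_j/j$ for large $j$. Therefore
$$
U_j\ge K\quad\Longrightarrow\quad U_{j+1}\le e^{-1/j}U_j .
$$
If instead $U_j<K$, then (9) gives $U_{j+1}\le K+1$ for large $j$. Because $\sum_j1/j$ diverges, we conclude that $U_j\le K+1$ for all large $j$.

The labels therefore have a common limit, and
$$
L(t_j)\le n\bigl(D_j+H(\infty)-H_j\bigr)\le Cj^{-\alpha}
$$
for all large $j$, with $C$ deterministic. Finally, $L$ is nonincreasing and $\log t\sim j\log2$ on $[t_j,t_{j+1}]$. This proves Lemma 5.3. ∎

## Appendix E. Construction of the tests

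### E.1 Gaussian errors without memory

Let $\Theta_j=\sqrt{2j\log2}$. The test $T_j$ has length one and accepts if $\delta>\tau_j$, where $2^{j-1}\bar\Phi(\tau_j)=j^2$. This gives (A1). By (2), $\tau_j\sim\Theta_j$ and
$$
\frac{\bar\Phi(\tau_j-d)}{\bar\Phi(\tau_j)}=\exp\bigl((1+o(1))\Theta_jd\bigr)\qquad\text{uniformly for }|d|\le1. \tag{11}
$$
Take $\alpha=1/2$, so that $\rho_j=1$. Condition (A2) follows from (11). For (A3), the responder with offset $\rho/2$ alone contributes at least $e^{\Theta_j\rho/3}/(n-1)$ to $q_j$. This is at least $\kappa(\sqrt j\,\rho)^3$ for a suitable constant $\kappa$.

### E.2 Tests with $m\ge2$ states

Put $B=j/(4m)$ and $\varsigma=(-1)^{m-1}$. The test evaluates a tree of depth $m-1$, with one leaf per observation.

**Leaves.** There are two cases.

- For standard Gaussian errors, a leaf is true if $\varsigma\delta>\tau$, where $\bar\Phi(\tau)=e^{-B}$. Put $\chi=\sqrt j$.
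- For arbitrary $\nu$, let the seed $\omega$ be standard logistic, and choose $\mu$ with $\mathbb P(\eta-\omega>\mu)=1/2$. A leaf is true if $\varsigma(\delta-\omega-\mu)>0$. Put $\chi=1$.

In both cases $j^\alpha=\chi j^{m-1}$ and $\rho_j=j^{-1/2}$.

Let $\pi(d)$ be the probability that a leaf is true at offset $d$. For large $j$ we have $e^{-B}\le\pi(0)\le1/2$ and
$$
c_1\chi\le\varsigma\,\pi'(d)/\pi(0)\le C_1\chi\qquad(|d|\le j^{-1/2}), \tag{12}
$$
with positive constants $c_1,C_1$. In the Gaussian case this follows from $\varsigma\pi'(d)=\varphi(\tau-\varsigma d)$, from $\tau=\Theta(\sqrt j)$, and from (2). In the other case, $\varsigma\pi'(d)$ is the expected value of the logistic density at $d+\eta-\mu$. It is positive, continuous in $d$, and independent of $j$.

**Gates.** Put $x_0=\pi(0)$. For $l=0,\dots,m-2$, a gate at level $l+1$ has $k_l=\lceil B/x_l\rceil$ children, and is true exactly when none of them is true. At zero offsets it is true with probability
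$$
x_{l+1}=(1-x_l)^{k_l}.
$$
The test accepts when the root is true. Each leaf passes through $m-1$ negations, so the choice of $\varsigma$ makes acceptance nondecreasing in each $\delta$.

**Memory.** The agent reads the leaves from left to right, and its counter identifies the current leaf. Among the ancestors of that leaf, consider those that already have a completed true child. The agent stores the highest level of such an ancestor, or 0 if there is none. That ancestor is false whatever happens below it, so nothing about lower levels needs to be stored. The stored value is taken to be 0 at the start of each test. This uses $m$ states.

**Condition (A1).** Let $\Psi(x)=-\log(1-x)$. On $[0,\frac12]$ we have $x\le\Psi(x)\le2x$. Since $B\le k_lx_l\le B+1$, induction gives
$$
e^{-2B-2}\le x_{l+1}\le e^{-B}.
$$
Hence $\ell_j=\prod_lk_l\le\bigl((B+1)e^{2B+2}\bigr)^{m-1}$. Using $Q_j(0)=x_{m-1}$, we obtain
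$$
\ell_j/Q_j(0)\le(B+1)^{m-1}e^{2m}e^{j/2}.
$$
As $\log2>1/2$, we have $\ell_j\le2^{j-1}$ for large $j$, and $\lambda_j\ge2^{j-2}Q_j(0)/\ell_j$ grows exponentially.

**Propagation through the tree.** Freeze any offset vector, and write the probability that a level-$l$ node is true as $x_le^{v_l}$. The children of a gate are independent, so
$$
v_{l+1}=-k_l\bigl(\Psi(x_le^{v_l})-\Psi(x_l)\bigr),\qquad q_j=e^{v_{m-1}}.
$$
The signs of the $v_l$ alternate. Since $\Psi$ is convex and $\Psi(0)=0$,
$$
|v_{l+1}|\ge k_l\Psi(x_l)\,|e^{v_l}-1|\ge\tfrac B2\min\{|v_l|,1\}. \tag{13}
$$
If $|v_l|\le1/3$, then $x_le^{v_l}\le0.7$, and the mean value theorem gives
$$
|v_{l+1}|\le5(B+1)|v_l|. \tag{14}
$$

**Condition (A2).** At offsets $j^{-1-\alpha}\mathbf 1$, estimate (12) gives $|v_0|=O(j^{-m})$. Repeated use of (14) gives $|v_{m-1}|=O(1/j)$.

**Condition (A3).** At offsets $(\rho/2,-\kappa\rho,\dots,-\kappa\rho)$ with $\rho\le j^{-1/2}$, estimate (12) gives
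$$
\varsigma(e^{v_0}-1)\ge\frac{c_1/2-(n-2)C_1\kappa}{n-1}\,\chi\rho\ge\frac{c_1\chi\rho}{4(n-1)}
$$
for all sufficiently small $\kappa$. Since $\chi\rho\le1$, it follows that $\varsigma v_0\ge c_2\chi\rho$. By (13),
$$
v_{m-1}\ge\min\{(B/2)^{m-1}|v_0|,\ B/2\}\ge c_3\min\{j^\alpha\rho,\ j\}.
$$
The constants $c_2,c_3>0$ do not depend on $j$, $\rho$ or small $\kappa$. Because $j^\alpha\rho\le j^m$, we obtain $e^{v_{m-1}}\ge\kappa(j^\alpha\rho)^3$ after decreasing $\kappa$ if necessary. This completes the proof of Lemma 5.4. ∎

### E.3 Proof of Theorem 5.1

Apply Lemma 5.3 to these tests with $a_j=j^{-1-\alpha}$. Neither the tests nor $Q_j(0)$ depend on $n$, so the protocol does not depend on $n$.

In case (b) we have $x_0=1/2$. The tree and the steps $\gamma_j$ therefore do not depend on $\nu$, which enters only through $\mu$. If $\nu$ is symmetric about 0, then $\mu=0$.

Finally, suppose that each ordered pair has its own symmetric error law. For every pair, a leaf is still true with probability $1/2$ at offset zero. Estimate (12) holds with common constants, because there are finitely many pairs. Hence $Q_j(0)$ is unchanged, and (A1)–(A3) hold for every initiator and for every choice of the responder with offset $\rho/2$. Appendix D then applies with $q_j$ indexed by the initiator. ∎

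## Appendix F. Sharpness of the Gaussian constant

We use the tests of Appendix E.1. Put $c=A/n$, and consider budgets
$$
a_j=\frac{c_j}{2j\Theta_j},\qquad c_j\in\{c,n\}.
$$
Every such protocol is self-stabilising by Lemma 5.3. Define
$$
u_j=\Theta_jD_j,\qquad \Gamma(u)=\frac{(1-e^{-u})(n-1+e^u)}{n-1}.
$$

### F.1 The rescaled recursion

Fix $K>0$, and consider a large good epoch with $u_j\le K$. Each $o(1)$ below is bounded by a deterministic null sequence that depends only on $K$, $n$ and $c$.

By (9), all offsets during the epoch are at most $D_j+4na_j$. Apply (8) and (11) to the vector $(D_j+4na_j)\mathbf 1$. Each agent moves by $O(a_j)$, which is at most $1/j$ for large $j$. Every offset therefore stays within $1/j$ of its value at time $t_j$.

Now apply (8) and (11) to the offsets at time $t_j$, shifted by $+1/j$ and by $-1/j$. Since $\Theta_j/j\to0$, agent $i$ moves by
$$
a_j\bigl(\beta(y_i(t_j))+o(1)\bigr),\qquad\text{where}\quad \beta(y)=\frac1{n-1}\Bigl(\sum_{r=1}^ne^{\Theta_j(y_r(t_j)-y)}-1\Bigr). \tag{15}
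$$
An agent that is highest at time $t_{j+1}$ started within $1/j$ of $H_j$. An agent that is lowest at that time started within $1/j$ of $h_j$. Hence
$$
D_{j+1}\le D_j-a_j\bigl(\beta(h_j)-\beta(H_j)-o(1)\bigr).
$$
Moreover,
$$
\beta(h_j)-\beta(H_j)=\frac{1-e^{-u_j}}{n-1}\sum_re^{\Theta_j(y_r(t_j)-h_j)}\ge\Gamma(u_j),
$$
because one summand equals $e^{u_j}$ and the others are at least 1. Multiplying by $\Theta_{j+1}=\Theta_j\sqrt{1+1/j}$ gives
$$
u_{j+1}\le u_j+\frac{u_j-c_j\Gamma(u_j)+o(1)}{2j}. \tag{16}
$$

**Lemma F.1 (Attraction to zero).** *Let $c'\in\{c,n\}$ satisfy $c'\Gamma(u)>u$ on $(0,K]$. There is a deterministic $J_0$ with the following property. If $J\ge J_0$, $u_J\le K$, and every epoch $j\ge J$ is good and has $c_j=c'$, then $u_j\to0$.*

*Proof.* Fix $\varepsilon'\in(0,K/2]$. By (16), for large $j$ the sequence decreases by at least a positive constant times $1/j$ whenever $u_j\in[\varepsilon',K]$. When $u_j<\varepsilon'$, it increases by at most $O(1/j)$.

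Taking $\varepsilon'=K/2$ shows that $u_j$ stays in $[0,K]$ if $J_0$ is large enough. For any smaller $\varepsilon'$, divergence of $\sum_j1/j$ then gives $\limsup_ju_j\le\varepsilon'$. ∎

### F.2 Proof of Theorem 5.2

We have
$$
\Gamma(u)\ge\frac{2\sinh u}{n-1}\ge\frac{2u}{n-1},\qquad \Gamma'(0)=\frac n{n-1}.
$$
First take $c_j=n$ for all $j$. Then $n\Gamma(u)>u$ for all $u>0$. By Appendix D.3, $u_j$ is eventually bounded by a deterministic constant. Lemma F.1 therefore gives $u_j\to0$ with probability 1.

Since $c\,\Gamma'(0)=A/(n-1)>1$, there is $K>0$ with $c\,\Gamma(u)>u$ on $(0,K]$. The required protocol uses $c_j=n$ for $j<J$ and $c_j=c$ for $j\ge J$, where $J$ is to be chosen.

On $S_J$, this protocol agrees with the first one up to time $t_J$. Thus $\mathbb P(u_J\le K)\to1$ as $J\to\infty$. By Appendix D.1, the probability that all epochs $j\ge J$ are good also tends to 1. Choose $J\ge J_0$ so that both events hold together with probability at least $1-\varepsilon$.

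On their intersection, Lemma F.1 gives $u_j\to0$. By (15), each agent then moves by $a_j(1+o(1))$ in epoch $j$. Consequently,
$$
L(t_j)\sim n\sum_{l\ge j}\frac{c}{2l\,\Theta_l}\sim\frac{nc}{\Theta_j}=\frac A{\Theta_j}.
$$
Since $L$ is nonincreasing and $\sqrt{2\log t}\sim\Theta_j$ on $[t_j,t_{j+1}]$, we conclude that $\sqrt{2\log t}\,L(t)\to A$.

If $n=2$, then $c>1/2$ and $c\,\Gamma(u)=2c\sinh u>u$ for all $u>0$. We may then take $c_j=c$ throughout, and the limit holds with probability 1 from every initial configuration. Rescaling by $\sigma$ completes the proof. ∎
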